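# Regret versus Redundancy at Every Sample Size in Regular Exponential Families

Claude

*Autonomous unpublished manuscript*

## I. Preliminaries

Let $Q$ be a $\sigma$-finite measure on $\mathbb R^d$ that is not concentrated on an affine hyperplane. It generates the $d$-dimensional exponential family with densities

$$p_\beta(x)=\frac{dP_\beta}{dQ}(x)=\frac{e^{\beta\cdot x}}{Z(\beta)},\qquad Z(\beta)=\int e^{\beta\cdot x}\,dQ(x).$$

The parameter ranges over $\Gamma=\{\beta\mid Z(\beta)<\infty\}$, which is assumed to have interior points. The family is *regular* if $\Gamma$ is open. In particular, every family with finite support is regular. Logarithms are natural, and $\log_+=\max\{\log,0\}$.

For $n$ independent outcomes, the *minimax redundancy* is

$$C_n=\inf_P\ \sup_{\beta\in\Gamma}D(P_\beta^n\Vert P),$$

where $P$ ranges over distributions on sequences of length $n$. By Shtarkov's theorem [1], the *minimax regret* is

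$$R_n=\log\int\sup_{\beta\in\Gamma}\prod_{i=1}^n p_\beta(x_i)\,dQ^n .$$

We write $R_n(T)$ when the supremum is restricted to $T\subseteq\Gamma$. These quantities are non-decreasing in $n$, and $C_n\le R_n$.

For a fixed family with parameters restricted to a compact convex body inside $\Gamma$, the difference $R_n-C_n$ tends to $d/2$; see [2], [3], [4]. The sample size at which this limit becomes informative depends on the family. For subsets of the Gaussian location family, Mourtada [5] determines both quantities up to constant factors. For general models there is no bound on regret in terms of redundancy [6].

Grünwald and Harremoës [7], [8] showed that a one-dimensional left-truncated exponential family has finite regret exactly when it has finite redundancy. They also remarked that this equivalence can fail in higher dimensions. This suggests a quantitative question: given only $d$, $n$ and $C_n$, how large can $R_n$ be? We answer it for regular families, for every fixed $d$ and $n$, up to a term logarithmic in $C_n$.

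## II. Results

Throughout, put

$$k=\lceil d/2\rceil,\qquad \rho_n=1-\Big(1-\frac1k\Big)^n .$$

Constants in $O(\cdot)$ depend only on $d$, unless a subscript indicates otherwise.

**Theorem 1.** *Consider a $d$-dimensional exponential family that is regular or has $d=1$. Let $n\ge1$, assume $C_n<\infty$, and put $\ell=\log(3+C_n)$. Then*

$$R_n\le\frac{C_n}{\rho_n}+O\big(\min\{n,\ell\}\,\ell\big).$$

The factor $1/\rho_n$ cannot be lowered for any $d$ or $n$. A single sequence of examples shows this for all sample sizes.

**Theorem 2.** *For every $d\ge1$ and every integer $m\ge3$ there is a $d$-dimensional exponential family with finite support such that, for all $n\ge1$,*

$$C_n\le\rho_n\,k\log m+O(n),\qquad R_n\ge k\log m-\log\log m-O(1).$$

Let $F_{d,n}(c)$ be the supremum of $R_n$ over regular $d$-dimensional families with $C_n\le c$.

**Corollary 3.** *For fixed $d$ and $n$, as $c\to\infty$,*

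$$F_{d,n}(c)=\frac{c}{1-\big(1-1/\lceil d/2\rceil\big)^n}+O_{d,n}(\log c).$$

For regular families in dimensions one and two, regret and redundancy therefore agree to first order whenever the redundancy is large. From dimension three on, no fixed sample size guarantees this. In dimensions three and four, the limiting worst-case ratios for $n=1,2,3,4,\dots$ are

$$2,\quad \tfrac43,\quad \tfrac87,\quad \tfrac{16}{15},\ \dots$$

On the other hand, Theorem 1 gives $R_n\le C_n+O(\ell^2)$ as soon as $n\ge k\ell$.

The main difficulty is the dependence on $n$. Treating the sample as one outcome of another exponential family can only give the factor $1/\rho_1=k$. The examples have $k$ unknown locations, and a typical outcome reveals one of them. Thus $n$ outcomes reveal on average at most a fraction $\rho_n$ of the locations. Theorem 1 says that, to first order, no regular family hides its complexity better than this.

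The error term in Theorem 1 cannot in general be replaced by a constant, even when $\rho_n=1$.

**Theorem 4.** *Let $m\ge3$, and let $Q$ be counting measure on the origin of $\mathbb R^2$ and the points $(2^j,2^{-j})$, $1\le j\le m$. Then*

$$C_1\le\log m-\log\log m+O(1),\qquad R_1\ge\log m-O(1).$$

*Consequently $F_{2,1}(c)-c=\Theta(\log c)$.*

We do not determine the second-order term for general $d$ and $n$.

## III. Proofs

To prove Theorem 1, we start from a code with small redundancy. For each $\beta$ we select outcomes on which that code does not perform much worse than average. A fixed-point argument shows that sets of at most $d+1$ jointly selected outcomes suffice to approximate the maximum likelihood. The code controls the number of such sets with at most $k$ elements. The next two lemmas pass from $k$ to $d+1$.

### A. Counting faces

For a finite simplicial complex $\Delta$, let $|\Delta|$ be its number of faces and $|\Delta|_k$ its number of faces with at most $k$ vertices. Both counts include the empty face.

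The first lemma is a known consequence of the hard Lefschetz theorem. The argument goes back to Kalai [9]; see also [10].

**Lemma 5.** *If $\Delta$ is a subcomplex of the boundary of a simplicial $(d+1)$-dimensional polytope, then $|\Delta|=O(|\Delta|_k)$.*

*Proof.* The face ring $\mathbb R[\Delta]$ is the polynomial ring on the vertices modulo the monomials whose support is not a face. We use Stanley's theorem [11]. It states that the face ring of the polytope's boundary has a quotient $A=A_0\oplus\dots\oplus A_{d+1}$ by $d+1$ linear forms, and a further linear form $v$, such that

$$v^{d+1-2i}:A_i\to A_{d+1-i}$$

is bijective for $i\le(d+1)/2$. Hence $A/(v)$ vanishes in degrees above $\lfloor(d+1)/2\rfloor=k$.

Since $\mathbb R[\Delta]$ is a quotient of that face ring, the ideal of these $d+2$ forms contains its homogeneous parts of degree above $k$. Therefore

$$\dim\mathbb R[\Delta]_j\le(d+2)\dim\mathbb R[\Delta]_{j-1}\qquad(j>k).$$

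There are at most $\dim\mathbb R[\Delta]_j$ faces with $j$ vertices, and $\dim\mathbb R[\Delta]_k\le2^k|\Delta|_k$. No face has more than $d+1$ vertices, so the claim follows. ∎

We extend this to sets contained in half-spaces with few points, using the sampling method of Clarkson and Shor [12].

**Lemma 6.** *Let $z_1,\dots,z_m\in\mathbb R^{d+1}$, and let $\mathcal K$ be a non-empty convex set of affine functions on $\mathbb R^{d+1}$. Put $H(a)=\{i\mid a(z_i)\ge0\}$, and assume $|H(a)|\le W$ for all $a\in\mathcal K$, where $W\ge2$. Let $\Delta$ be a simplicial complex whose faces have at most $d+1$ elements and are each contained in some $H(a)$, $a\in\mathcal K$. Then*

$$|\Delta|=O\big(W^{2d+2}|\Delta|_k\big).$$

*Proof.* Call a face $\sigma$ *shattered* if each of its subsets equals $\sigma\cap H(a)$ for some $a\in\mathcal K$. Let $g$ be the number of shattered faces, including the empty one.

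For each face $\tau$, fix a set $H_\tau=H(a)$ containing it. If $\sigma$ is not shattered, some proper subset $\tau$ is not cut out of $\sigma$. Then $H_\tau$ contains an element $i\in\sigma\setminus\tau$. Given $\sigma\setminus\{i\}$, there are at most $2^d$ choices for $\tau$ and then at most $W$ choices for $i$. The number $f_s$ of faces with $s$ elements thus satisfies $f_s\le g+2^dWf_{s-1}$, which gives

$$|\Delta|=O(W^{d+1}g).\tag{1}$$

Let $\sigma$ be non-empty and shattered. Its points are affinely independent. Indeed, suppose that $(c_i)_{i\in\sigma}$ is a non-trivial affine dependence, and let $a$ cut out $\{i\mid c_i>0\}$. Then $\sum c_ia(z_i)>0$, which is impossible.

Moreover, for every $c\in\mathbb R^\sigma$ the same choice of $a$ gives $\sum c_ia(z_i)\ge0$. Fix one function cutting out each subset of $\sigma$. By separation, the origin lies in the convex hull of their value vectors $(a(z_i))_{i\in\sigma}$. Since $\mathcal K$ is convex, some $a_\sigma\in\mathcal K$ vanishes at all the points of $\sigma$.

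Form a random set $V$ by keeping each index independently with probability $1/W$. Say that $\sigma$ *survives* if $V\cap H(a_\sigma)=\sigma$. This has probability at least

$$W^{-(d+1)}(1-1/W)^W\ge\tfrac14W^{-(d+1)}.$$

If $|V|\le d+1$, at most $2^{d+1}$ faces survive. Otherwise, perturb the points indexed by $V$ into general position, so that their convex hull is a simplicial $(d+1)$-polytope. Take the perturbation sufficiently small. By affine independence, the function $a_\sigma$ of each surviving face can be adjusted to vanish on $\sigma$ and remain negative on $V\setminus\sigma$.

The surviving faces therefore generate a subcomplex both of $\Delta$ and of the polytope's boundary. By Lemma 5 there are $O(|\Delta|_k)$ of them. Taking expectations gives $g=O(W^{d+1}|\Delta|_k)$, and (1) completes the proof. ∎

### B. Parameters in a simplex

**Proposition 7.** *Let $T$ be a compact $d$-simplex in the interior of $\Gamma$, assume $C_n<\infty$, and put $L=2+n+R_1(T)$. For every $N\ge n$,*

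$$R_N(T)\le C_n/\rho_n+O(N\log L).$$

*Proof.* All parameters in this proof belong to $T$. Put

$$\hat p(x)=\max_{\beta\in T}p_\beta(x),\qquad S=\int\hat p\,dQ=e^{R_1(T)}\ge1.$$

The function $e^{\beta\cdot x}$ is at most the sum of its values at the vertices of $T$, and $Z$ is bounded away from zero on $T$. Hence $S<\infty$, and also $R_N(T)\le N\log S<\infty$.

Let $\lambda$ be the product of $Q$ and Lebesgue measure on

$$\Omega=\{(x,t)\mid0<t\le\hat p(x)\}.$$

Then $\lambda(\Omega)=S$, and each set $E_\beta=\{(x,t)\in\Omega\mid t\le p_\beta(x)\}$ has measure one.

**Step 1: Selecting outcomes.** Choose a distribution on $n$ outcomes with redundancy at most $C_n+1$. By discarding its singular part and renormalizing, we may assume that it has a density. Average each of its conditional densities with $\hat p/S$. This gives conditional densities

$$q_j(x\mid y)\ge\frac{\hat p(x)}{2S},\qquad 0\le j<n,$$

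where $y$ denotes the preceding $j$ outcomes. Let $q^{(j)}$ be the resulting joint density of $j$ outcomes, and put $D_j(\beta)=D(P_\beta^j\Vert q^{(j)})$. The averaging costs at most $n\log2$, so

$$0=D_0(\beta)\le\dots\le D_n(\beta)\le C_n+1+n.$$

Define weights, with $0^0=1$, by

$$w_j=\frac{(1-1/k)^{n-1-j}}{k\rho_n},\qquad0\le j<n.$$

They sum to one, and telescoping gives

$$\sum_jw_j\big(D_j+k(D_{j+1}-D_j)\big)=D_n/\rho_n.\tag{2}$$

This is the recursion in the analysis of greedy submodular maximization [13]. Combining its stages into one score, as we do next, is in the spirit of [14].

For $\omega=(x,t)\in\Omega$, put

$$\gamma_\beta(\omega)=\sum_jw_j\int\log_+\frac{t}{q_j(x\mid y)}\,dP_\beta^j(y),\qquad b(\beta)=\int_{E_\beta}\gamma_\beta\,d\lambda .$$

We have $0\le\gamma_\beta\le\log(2S)\le L-1$. Probability densities satisfy $\int p\log_+(p/q)\le D(p\Vert q)+1$. Since $t\le p_\beta(x)$ on $E_\beta$, the chain rule gives

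$$b(\beta)\le1+\sum_jw_j\big(D_{j+1}(\beta)-D_j(\beta)\big).\tag{3}$$

The selected set is

$$A_\beta=\{\omega\in E_\beta\mid\gamma_\beta(\omega)\le b(\beta)+2\}.$$

**Step 2: Selected tuples have small measure.** For $1\le s\le k$, define the probability density

$$r_s(x_1,\dots,x_s)=\sum_jw_j\int q^{(j)}(y)\prod_{i=1}^sq_j(x_i\mid y)\,dQ^j(y).$$

Suppose that $\omega_i=(x_i,t_i)\in A_\beta$ for $i=1,\dots,s$. Write the $j$th integral as an expectation under $P_\beta^j$, and use $q\ge t\exp(-\log_+(t/q))$. Jensen's inequality, followed by (3) and (2), gives

$$\log\frac{\prod_it_i}{r_s(x_1,\dots,x_s)}
\le\sum_jw_jD_j(\beta)+\sum_{i=1}^s\gamma_\beta(\omega_i)
\le\frac{D_n(\beta)}{\rho_n}+3k.$$

Put $M=\exp\big((C_n+1+n)/\rho_n+3k\big)$. Every such tuple, whatever its parameter $\beta$, belongs to

$$U_s=\Big\{(\omega_1,\dots,\omega_s)\in\Omega^s\ \Big|\ \prod_it_i\le Mr_s(x_1,\dots,x_s)\Big\}.$$

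The set $\{u\in(0,1]^s\mid\prod u_i\le\delta\}$ has volume at most $\delta(1+\log_+(1/\delta))^{s-1}$. Apply this with $u_i=t_i/\hat p(x_i)$ and $\delta=S^{-s}+Mr_s/\prod_i\hat p(x_i)$. Integration over the $x_i$ yields

$$\lambda^s(U_s)\le(M+1)(1+s\log S)^{s-1}\le ML^{O(1)}.\tag{4}$$

**Step 3: A finite sample.** Put

$$\delta(\beta,\beta')=\int|p_\beta-p_{\beta'}|\,dQ=\lambda(E_\beta\triangle E_{\beta'}).$$

The $L^1$ distance between $j$-fold products is at most $j\delta(\beta,\beta')$, and $n\le L$. Therefore

$$|\gamma_\beta(\omega)-\gamma_{\beta'}(\omega)|\le L^2\delta(\beta,\beta'),\qquad|b(\beta)-b(\beta')|\le2L^2\delta(\beta,\beta').\tag{5}$$

The map $\beta\mapsto p_\beta$ is continuous both pointwise and in $L^1(Q)$. It follows that $\{\beta\mid\omega\in A_\beta\}$ is closed for every $\omega$.

We use two standard facts about a class of sets under a probability measure $\mu$.

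- If its VC dimension is at most $v$, then for $0<\epsilon\le1$ it has an $\epsilon$-cover, by at most $e(v+1)(2e/\epsilon)^v$ of its members, in the distance $\mu(A\triangle B)$ [15].
- Suppose that it cuts out at most $\Pi$ subsets of any $2m$ points, and let $\mu_m$ be the empirical measure of $m$ independent draws. With probability at least $1-8\Pi e^{-m\eta^2/4}$, every set $A$ in the class satisfies [16, Thm. 5.1]

$$|\mu(A)-\mu_m(A)|\le\eta\sqrt{\max\{\mu(A),\mu_m(A)\}}.\tag{6}$$

Take $\mu=\lambda/S$. In the coordinates $(x,\log t)$, the sets $E_\beta$ are cut out by half-spaces, so their VC dimension is at most $d+2$. Hence there is a set $\mathcal N\subseteq T$ of size $e^{O(L)}$ such that each $\beta$ has some $\beta'\in\mathcal N$ with $\delta(\beta,\beta')\le1/(3L^2)$.

By Markov's inequality, the set

$$B_{\beta'}=\{\omega\in E_{\beta'}\mid\gamma_{\beta'}(\omega)\le b(\beta')+1\}$$

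has $\lambda$-measure at least $1/(b(\beta')+1)\ge1/L$. For a pair $\beta,\beta'$ as above, this and (5) imply

$$B_{\beta'}\cap E_\beta\subseteq A_\beta,\qquad\lambda(B_{\beta'}\cap E_\beta)\ge\frac1{2L}.\tag{7}$$

Draw $m=\lceil\kappa L^2S\rceil$ independent points $\omega_i=(x_i,t_i)$ from $\mu$, where $\kappa\ge1$ will depend only on $d$. Apply (6), with $\eta^2=1/(4LS)$, to the class of all sets $E_\beta$ and $B_{\beta'}\cap E_\beta$, where $\beta\in T$ and $\beta'\in\mathcal N$. By Sauer's lemma,

$$\Pi\le(1+|\mathcal N|)(2m+1)^{d+2}=e^{O(L+\log\kappa)},$$

whereas $m\eta^2/4\ge\kappa L/16$. For large enough $\kappa$, (6) therefore holds with probability at least $3/4$. The sets in (7) have $\mu$-measure greater than $\eta^2$, and $\mu(E_\beta)=1/S$. So (6) implies the following property.

**(a)** Every $A_\beta$ contains a sample point, and every $E_\beta$ contains at most $W=3m/S=O(L^2)$ sample points.

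Let $Y$ be one plus the number of tuples of distinct indices, of any length $1\le s\le k$, whose sample points form an element of $U_s$. Then $\mathbb EY\le1+\sum_s(m/S)^s\lambda^s(U_s)$. By (4) and Markov's inequality, the next property also has probability at least $3/4$.

**(b)** $Y\le ML^{O(1)}$.

Now consider a data sequence of length $N$, with average $\bar x$. Its likelihood is $p_\beta(\bar x)^N$. Its maximum likelihood parameter $\hat\beta\in T$ is unique and continuous in $\bar x$, because $\log Z$ is strictly convex. Call the sequence *good* if

$$p_{\hat\beta}(x_i)\le(8m/S)\,t_i\qquad\text{for }i=1,\dots,m.\tag{8}$$

For a fixed sequence, each sample point violates (8) with probability $1/(8m)$. The sequence is therefore good with probability at least $7/8$. By Fubini's theorem and Markov's inequality, a third property has probability at least $3/4$.

**(c)** Good sequences contribute at least half of the Shtarkov integral $e^{R_N(T)}$.

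Fix a sample satisfying (a), (b) and (c).

**Step 4: Counting selected sets.** Let $\Delta$ consist of the index sets $\sigma$ with $|\sigma|\le d+1$ whose sample points lie in a common $A_\beta$. Step 2 gives $|\Delta|_k\le Y$.

Apply Lemma 6 to $z_i=(x_i,\log t_i)$ and

$$\mathcal K=\{(x,u)\mapsto\beta\cdot x-h-u\mid\beta\in T,\ h\ge\log Z(\beta)\}.$$

This set is convex because $\log Z$ is convex. If one of its functions is non-negative at $z_i$, then $\omega_i\in E_\beta$. The converse holds when $h=\log Z(\beta)$. Property (a) thus supplies the hypotheses of the lemma, and (b) gives

$$|\Delta|\le ML^{O(1)}.\tag{9}$$

Let $\sigma\in\Delta$, and let $G$ be a non-empty face of $T$, possibly $T$ itself. If some $\beta\in G$ has $\omega_i\in E_\beta$ for all $i\in\sigma$, fix one such parameter and call it $\beta(\sigma,G)$. This produces a list of at most $2^{d+1}|\Delta|$ parameters.

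**Step 5: The list approximates the maximum likelihood.** Take a good sequence with average $\bar x$. Let $\pi_T$ denote Euclidean projection onto $T$. On $T\times\operatorname{conv}\{x_1,\dots,x_m\}$, consider the correspondence

$$(\beta,\xi)\longmapsto\{\pi_T(\beta+\bar x-\xi)\}\times\operatorname{conv}\{x_i\mid\omega_i\in A_\beta\}.$$

Its values are compact and convex, and they are non-empty by (a). Its graph is closed because the finitely many sets $\{\beta\mid\omega_i\in A_\beta\}$ are closed. By Kakutani's theorem [17], it has a fixed point $(\beta,\xi)$.

The equation $\beta=\pi_T(\beta+\bar x-\xi)$ says that $\beta$ lies in the face $G$ on which $\beta'\mapsto\beta'\cdot(\bar x-\xi)$ is maximal over $T$. By Carathéodory's theorem, $\xi$ is a convex combination $\sum_{i\in\sigma}\alpha_ix_i$, where $|\sigma|\le d+1$ and $\omega_i\in A_\beta$ for $i\in\sigma$. Hence $\beta^*=\beta(\sigma,G)$ is on the list.

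The function $\log p_\beta$ is affine in $x$. Using (8) and the choice of $\beta^*$, we obtain

$$\begin{aligned}
\log p_{\hat\beta}(\bar x)&=\sum_{i\in\sigma}\alpha_i\log p_{\hat\beta}(x_i)+\hat\beta\cdot(\bar x-\xi)\\
&\le\log(8m/S)+\sum_{i\in\sigma}\alpha_i\log t_i+\beta^*\cdot(\bar x-\xi)\\
&\le\log(8m/S)+\log p_{\beta^*}(\bar x).
\end{aligned}$$

On good sequences, the maximum likelihood is therefore at most $(8m/S)^N$ times the sum of the listed likelihoods. Integrating and using (c) gives

$$e^{R_N(T)}\le2\,(8m/S)^N\,2^{d+1}|\Delta|.$$

The proposition follows from (9), the definition of $M$, and the bounds $m/S=O(L^2)$, $\rho_n\ge1/k$ and $n\le N$. ∎

### C. Proof of Theorem 1

A regular family with finite redundancy has $\Gamma=\mathbb R^d$. Otherwise, take $\beta_r\in\Gamma$ converging to a boundary point. That point is outside $\Gamma$, so $Z(\beta_r)\to\infty$ by Fatou's lemma. Thus $P_{\beta_r}(B)\to0$ for every compact set $B$. For any distribution $P$,

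$$D(P_{\beta_r}\Vert P)\ge P_{\beta_r}(B^c)\log\frac1{P(B^c)}-\log2.$$

Since $P(B^c)$ can be made arbitrarily small, this forces $C_1=\infty$.

Under either hypothesis of the theorem, the interior of $\Gamma$ is therefore an increasing union of compact simplices $T$. The log-likelihood is concave, so its suprema over $\Gamma$ and over the interior agree. Monotone convergence gives $R_n(T)\uparrow R_n$. It remains to bound $R=R_n(T)<\infty$ uniformly in $T$.

Put

$$\ell'=\log(3+R),\qquad n'=\min\{n,\lceil k\ell'\rceil\},\qquad h=\lfloor n/n'\rfloor.$$

The sum of $h$ outcomes follows the exponential family generated by the $h$-fold convolution of $Q$. Its redundancy for $n'$ outcomes is at most $C_{hn'}\le C_n$, by data processing. Its regret on $T$ for $N$ outcomes is $R_{hN}(T)$.

Apply Proposition 7 to this family, with $n'$ in place of $n$ and with $N=2n'$. Since $2hn'\ge n$ and $L\le2+n'+R$, we get

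$$R\le C_n/\rho_{n'}+O(n'\ell').\tag{10}$$

If $n'<n$, then $\rho_{n'}\ge1-1/(3+R)$. Multiplying (10) by $\rho_{n'}$ then gives $R\le C_n+1+O(n'\ell')$. So, whether or not $n'=n$,

$$R\le C_n/\rho_n+O\big(\min\{n,\ell'\}\,\ell'\big).$$

As $\log^2(3+R)=o(R)$, this first implies $R=O(1+C_n)$. Hence $\ell'=O(\ell)$, which proves the theorem. ∎

### D. Proofs of Theorem 2 and Corollary 3

First let $d=2k-1$, and let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. The measure $Q$ has two kinds of atoms.

- For $1\le i\le k$ and $1\le j\le m$, put mass $e^{-j^2}$ at $x_{ij}=(je_i,e_i)$. These atoms form class $i$.
- For $J=(j_1,\dots,j_k)\in\{1,\dots,m\}^k$, put mass $\epsilon\exp(-\sum_ij_i^2/k)$ at $x_J=\frac1k\sum_ix_{ij_i}$, where $\epsilon=1/\log m$. These atoms form class $0$.

Their affine hull has dimension $2k-1$, and we identify it with $\mathbb R^d$. When $k=1$, the two kinds of atoms occupy the same points. We may still treat them as separate outcomes, because merging them preserves regret and does not increase redundancy.

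Under a parameter $(a,b)\in\mathbb R^k\times\mathbb R^k$, the unnormalized weights of $x_{ij}$ and $x_J$ are

$$u_{ij}=\exp(a_ij+b_i-j^2)\qquad\text{and}\qquad\epsilon\prod_iu_{ij_i}^{1/k}.$$

Let $j_i^*$ maximize $u_{ij}$ over $j$. The second differences of $\log u_{ij}$ equal $-2$, so

$$u_{ij}\le u_{ij_i^*}\,e^{-h(h-1)},\qquad h=|j-j_i^*|.\tag{11}$$

Conditionally on class $i$, the mean of $|j-j_i^*|$ is therefore $O(1)$. The total weight of class $0$ is

$$\epsilon\prod_i\sum_ju_{ij}^{1/k}=O\big(\epsilon\max_{i,j}u_{ij}\big),$$

so that class has probability $O(\epsilon)$ under every parameter.

To bound the redundancy, encode the class of each outcome with $\log(k+1)$ nats, and then proceed as follows.

- In class $0$, encode $J$ with $k\log m$ nats.
- At the first occurrence of a class $i\ge1$, encode $j$ with $\log m$ nats.
- At later occurrences of that class, encode the difference $z$ from its first index using the distribution $2^{-|z|}/3$ on $\mathbb Z$.

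The class labels, class $0$ and the later occurrences together cost $O(n)$ nats on average. If class $i$ has probability $\pi_i$, the expected number of first occurrences is

$$\sum_{i=1}^k\big(1-(1-\pi_i)^n\big)\le k\rho_n,$$

by concavity and $\sum_i\pi_i\le1$. Redundancy is at most expected code length, so $C_n\le k\rho_n\log m+O(n)$.

To bound the regret, fix $J$ and take $a_i=2j_i$ and $b_i=-j_i^2$. Then $u_{ij}=e^{-(j-j_i)^2}$, the total weight is $O(1)$, and $x_J$ has weight $\epsilon$. Summing the maximum likelihoods over the $m^k$ choices of $J$ gives

$$R_n\ge R_1\ge\log(\epsilon m^k)-O(1).$$

For $d=2k$, add an independent Bernoulli coordinate with its own parameter. This does not decrease $R_n$, and it increases $C_n$ by at most $n\log2$. Theorem 2 follows.

The upper bound in Corollary 3 is Theorem 1. For the lower bound, take $m=\lfloor\exp((c-Kn)/(k\rho_n))\rfloor$ in Theorem 2, where $K$ is the constant in its redundancy bound. ∎

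### E. Proof of Theorem 4

Label the origin by $0$ and the other points by $j$. At $\beta=-(2^{-j},2^j)$, the point $i\ge1$ has weight $\exp(-2^{i-j}-2^{j-i})$. These weights have a bounded sum, the origin has weight $1$, and the point $j$ has weight $e^{-2}$. Hence $R_1\ge\log m-O(1)$.

Define

$$q(0)=\sqrt m,\qquad q(j)=\frac2{\log m}+\frac1j+\frac1{m+1-j}.$$

The total mass of $q$ is $O(m/\log m)$. It therefore suffices to show that $\sum p_\beta\log(p_\beta/q)\le0$ for every $\beta$.

If both coordinates of $\beta$ are non-positive, then $p_\beta(j)\le p_\beta(0)$ for all $j$. With $y=\frac12p_\beta(0)\log m$, the sum is at most $-y+\log_+y\le0$.

Otherwise $\beta_12^j+\beta_22^{-j}$ is monotone or convex in $j$. For each $j\ge1$, either all of $1,\dots,j$ or all of $j,\dots,m$ then have probability at least $p_\beta(j)$. Thus

$$p_\beta(j)\le\max\Big\{\frac1j,\frac1{m+1-j}\Big\}\le q(j).$$

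Also $p_\beta(0)\le q(0)$, so the sum is again non-positive.

Taking $m$ to be the integer part of a small constant multiple of $ce^c$ gives $F_{2,1}(c)\ge c+\log c-O(1)$. Theorem 1 gives $F_{2,1}(c)\le c+O(\log c)$. ∎
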